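# The Worst-Case Violation Probability of Chance Constrained Optimization under Wasserstein Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario and sample approximation solutions of convex chance constrained programs obey violation bounds that hold for every distribution and every constraint function. We ask whether such bounds survive when a chance constraint of level $\alpha$ is imposed over a Wasserstein ball of arbitrary positive radius. They survive for the conditional value-at-risk approximation but not for the exact program, and we determine how much is lost. For the 1-Wasserstein distance and jointly convex constraints, the worst-case violation probability of the exact solution, as the number of samples grows, is an explicit number $v^\star(\alpha)>\alpha$. It satisfies $v^\star(\alpha)/\alpha\to1.9024\ldots$ as $\alpha\to0$. We prove a finite sample upper bound valid at every radius, and match it using linear constraints with three decision variables and two uncertain parameters. For every Wasserstein order $p>1$, and for bi-affine constraints when $p=1$, the worst-case violation probability is one.

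## I. Introduction

Decisions under uncertainty are often required to satisfy a constraint with probability at least $1-\alpha$, while the distribution is known only through samples. The *scenario approach* enforces the constraint at every sample [2], [3]. *Sample approximation* enforces it at all but a fraction $\alpha$ of them [4], [5]. If the constraint is convex in the decision, both admit *distribution-free* guarantees. In particular, the sample approximation solution violates the constraint with probability at most $\alpha+o(1)$, with high confidence, uniformly over all distributions and all convex problems of a given dimension.

A *distributionally robust chance constrained program* (DRCCP) imposes the chance constraint on every distribution within Wasserstein distance $\theta$ of the empirical one. Hota, Cherukuri and Lygeros [1], Xie [6], and Chen, Kuhn and Wiesemann [7] reformulated this program and its conditional value-at-risk (CVaR) approximation. The authors of [1] also related the resulting feasibility sets to those of the sample-based methods, and left a comparison of finite sample guarantees open. The feasibility set of the DRCCP lies between those of the CVaR approximation and the sample approximation. This suggests the question studied here: *does the solution of the DRCCP keep the distribution-free guarantee, whatever the radius?*

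Existing results do not decide this. The guarantees in [8], [9] take the ball large enough to contain the true distribution. Smaller radii are covered in [10], [11], under complexity or regularity conditions on the family of losses that convexity alone does not provide. Distribution-free bounds are known for empirical CVaR programs [12], [13]. Sharp bounds were recently obtained for decisions determined by a given number of samples, including certificates against Wasserstein shifts of the true distribution [14]; see also [15]. The exact DRCCP is nonconvex, however, and samples that are inactive at its solution can determine which local optimum is selected.

**Summary of contributions:** We first verify that the CVaR approximation keeps the level $\alpha$ at every radius. Our main result concerns the exact DRCCP with $p=1$ and a jointly convex constraint function. We show that its worst-case violation level is the root $v^\star(\alpha)\in(\alpha,1)$ of
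$$
(1-\alpha)\ln\frac{1-\alpha}{1-v}-r(v-\alpha)=\alpha\ln2, \tag{1}
$$
where $r=0.23196\ldots$ is the root in $(0,1)$ of $r-1=\ln(2r)$. For instance, $v^\star(0.05)\approx0.094$. The upper bound is independent of the radius and of the dimension of the uncertainty. The lower bound holds for every optimal solution and for a whole interval of radii at once. Finally, we show that no nontrivial guarantee exists if $p>1$, or if joint convexity is weakened to convexity in each argument.

**Notation:** We write $[N]=\{1,\dots,N\}$ and $u_+=\max(u,0)$. All norms are Euclidean. The binary relative entropy is $\operatorname{kl}(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. The entries of a vector $g$ in increasing order are $g_{(1)}\le g_{(2)}\le\cdots$.

## II. Technical Preliminaries

### A. DRCCPs and their solutions

Throughout, $X\subset\mathbb R^n$ is compact and convex, and $F:X\times\mathbb R^m\to\mathbb R$ is continuous and convex in $x$. We fix $\alpha\in(0,1)$, $p\in[1,\infty)$ and $\theta>0$. The samples $\hat\xi_1,\dots,\hat\xi_N$ are independent with law $\mathbb P$. The *violation probability* of a decision is
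$$V(x):=\mathbb P(F(x,\xi)>0).$$
Let $\mathcal M_N^\theta$ be the $p$-Wasserstein ball of radius $\theta$ around the empirical distribution. The DRCCP minimizes $c^\top x$ over
$$
\hat X_{\mathtt{DCP}}:=\Big\{x\in X\ \Big|\ \sup_{\mathbb Q\in\mathcal M_N^\theta}\mathbb Q(F(x,\xi)>0)\le\alpha\Big\}.
$$

For $\kappa>0$, the sum of the $\kappa$ smallest entries of a vector $g$ is
$$
L_\kappa(g):=\min\Big\{\sum_iw_ig_i\ \Big|\ 0\le w_i\le1,\ \sum_iw_i=\kappa\Big\}.
$$
It equals $+\infty$ if $g$ has fewer than $\kappa$ entries. It is concave and nondecreasing in $g$, and appending entries cannot increase it.

Let $d(x,\xi)\in[0,\infty]$ be the distance from $\xi$ to the unsafe set $\{\xi'\mid F(x,\xi')>0\}$. The reformulation in [1, Theorem III.1] (see also [6], [7]) can be written as
$$
\hat X_{\mathtt{DCP}}=\big\{x\in X\ \big|\ L_{\alpha N}\big((d(x,\hat\xi_i)^p)_{i\in[N]}\big)\ge N\theta^p\big\}. \tag{2}
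$$
Indeed, the infimal cost of moving a fraction $w_i$ of the $i$th atom into the unsafe set is $w_id(x,\hat\xi_i)^p/N$.

For $\ell>0$, the inequality $d(x,\xi)\ge\ell$ says that $F(x,\cdot)\le0$ on the ball of radius $\ell$ around $\xi$. Hence $\{x\in X\mid d(x,\xi)\ge\ell\}$ is closed and convex, and $\hat X_{\mathtt{DCP}}$ is compact.

As in the scenario approach, we break ties by a fixed rule. Write $x\prec y$ if $(c^\top x,x_1,\dots,x_n)$ lexicographically precedes $(c^\top y,y_1,\dots,y_n)$. Each set $\{x\mid x\prec y\}$ is convex. We denote the least element of a set $C$ by $\operatorname{lexmin}C$, and put $x^\star:=\operatorname{lexmin}\hat X_{\mathtt{DCP}}$. Events involving a least element include its existence. The feasibility sets below are constant or have closed graph as functions of the samples, so these events are measurable.

**Definition II.1** *(Worst-case violation level):* Fix $n,m,\alpha,p,\theta$, a solution method, and a class of constraint functions. The *worst-case violation level* is the infimum of all $v$ such that
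$$\lim_{N\to\infty}\ \sup_{X,c,F,\mathbb P}\ \mathbb P^N\big(V(\text{solution})>v\big)=0.$$

For sample approximation this level is $\alpha$; see [4]. By Helly's theorem the solution is determined by $n$ samples, so a union bound over them applies. A scalar quantile problem shows that the level is no smaller.

We use the following construction several times. Given values at finitely many points, their *concave envelope* is the least concave function on the convex hull that dominates those values. It is a minimum of finitely many affine functions, and it takes the given value at each extreme point of the hull.

### B. The level $v^\star(\alpha)$

Let $g(v)$ be the left side of (1) minus the right side. For $0\le a\le\alpha<v<1$, define
$$
\Gamma(a,v):=(1-a)\operatorname{kl}\Big(\frac{\alpha-a}{1-a},\frac{v-a}{1-a}\Big)-a\ln2.
$$
This exponent compares the probability of one misleading sample count with the $2^{aN}$ ways of choosing which of $aN$ samples to violate.

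**Lemma II.2** *(Properties of $v^\star$):* The function $g$ has a unique zero $v^\star=v^\star(\alpha)$ in $(\alpha,1)$. With $\varrho:=1+\ln2/(1-r)=1.9024\ldots$, the following hold:

(i) $v^\star\le\varrho\alpha$, and $v^\star/\alpha\to\varrho$ as $\alpha\to0$;

(ii) if $v>v^\star$, then $\Gamma(a,v)\ge g(v)>0$ for all $a\in[0,\alpha]$;

(iii) if $\alpha<v<v^\star$, then $\Gamma(a,v)<0$ for some $a\in(0,\alpha)$.

*Proof:* We have $g(\alpha)=-\alpha\ln2$, $g(1^-)=\infty$, and $g'(v)=\frac{1-\alpha}{1-v}-r\ge1-r$. This gives the unique zero and the inequality in (i). The limit follows because $g'=1-r+O(\alpha)$ on $[\alpha,v^\star]$.

Put $b=\alpha-a$ and $u=v-\alpha$. Then
$$\Gamma(a,v)-g(v)=b\ln\frac{2b}{b+u}+ru.$$
The right side is convex in $b\ge0$, and both it and its derivative vanish at $b=ru/(1-r)$. This proves (ii). If $v<v^\star$, this value of $b$ is positive and less than $\alpha r\ln2/(1-r)^2<\alpha$, which proves (iii). ∎

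## III. CVaR Approximation of DRCCPs

We begin with two lemmas on convex programs, which are also needed for the exact DRCCP. The first bounds the number of samples that determine a solution. Related counts appear in [12], [13]. Our version needs no nondegeneracy assumption and retains a prescribed set of samples.

**Lemma III.1** *(Determining samples):* Let $s_i$, $i\in J$, be finitely many real concave functions on a convex set $X_0\subseteq\mathbb R^n$. Given $\kappa>0$ and $\tau\in\mathbb R$, define
$$C(B):=\{x\in X_0\mid L_\kappa((s_i(x))_{i\in B})\ge\tau\},\qquad B\subseteq J.$$
Suppose $\hat x=\operatorname{lexmin}C(J)$. Let $I\subseteq J$ satisfy $|I|\le\kappa$ and $s_i(\hat x)<s_j(\hat x)$ for all $i\in I$, $j\in J\setminus I$. Then there is $B\supseteq I$ with $|B|\le\kappa+n+2$ and $\hat x=\operatorname{lexmin}C(B)$.

*Proof:* Take an inclusion-minimal $B\supseteq I$ with $\hat x=\operatorname{lexmin}C(B)$, and suppose $|B|>\kappa+n+2$. For each $j\in B\setminus I$, minimality gives $x_j\in C(B\setminus\{j\})$ with $x_j\prec\hat x$. Let $\bar s_i\le s_i$ be the concave envelope of the values of $s_i$ at $\hat x$ and at the $x_j$. It agrees with $s_i$ at these points.

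Put $x_j'=\hat x+\delta(x_j-\hat x)$ and $\Pi=\operatorname{conv}\{x'_j\}$. Choose $\delta\in(0,1)$ so small that $\bar s_i<\bar s_j$ on $\Pi$ for $i\in I$, $j\in B\setminus I$. Every point of $\Pi$ precedes $\hat x$, so $L_\kappa((\bar s_i)_{i\in B})<\tau$ on $\Pi$. On the other hand, concavity gives
$$
L_\kappa\big((\bar s_i(x'_j))_{i\in B\setminus\{j\}}\big)\ge\tau. \tag{3}
$$

Let $(\bar x,w)$ be a saddle point of $\sum_{i\in B}w_i\bar s_i(x)$, maximized over $\Pi$ and minimized over the weights defining $L_\kappa$. Its value is less than $\tau$. The entries in $I$ are strictly the smallest and $|I|\le\kappa$, so $w_i=1$ on $I$. The optimality condition for $\bar x$ provides affine functions $a_i\ge\bar s_i$, tight at $\bar x$, with $\sum_iw_ia_i<\tau$ on $\Pi$.

Consider the polytope of all $w'\in[0,1]^B$ satisfying
$$w'_i=1\ \ (i\in I),\qquad \sum_iw'_i=\kappa,\qquad \sum_iw'_ia_i=\sum_iw_ia_i.$$
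The last two conditions are $n+2$ scalar equations. A vertex $w'$ therefore has at most $n+2$ fractional entries, and at most $\kappa+n+2$ nonzero entries. Thus $w'_j=0$ for some $j\in B\setminus I$. The left side of (3) is then at most $\sum_iw'_ia_i(x'_j)<\tau$, a contradiction. ∎

The second lemma turns such a count into a tail bound. Sharper bounds of this kind are known [14, Theorem 3], and we claim no novelty for it. We include a short proof of the form we need, using the moment counting method of [16].

**Lemma III.2** *(Tail bound):* Let $C$ assign a set of decisions to each finite multiset of samples, so that adding samples can only shrink the set. Draw $M$ independent samples from $\mathbb Q$. Let $\mathcal E$ be the event that their set has a least element $\hat x$, and that some subsample of size at most $b$ has the same least element and includes every sample violated by $\hat x$. If $b/M<\varepsilon<1$, then
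$$
\mathbb Q^M\big(\mathcal E,\ \mathbb Q(F(\hat x,\xi)>0)\ge\varepsilon\big)\le e(M+1)\,e^{-M\operatorname{kl}(b/M,\varepsilon)}.
$$

*Proof:* Draw $M+R$ samples. Call a set $T$ of $R$ indices *good* if $\mathcal E$ holds for its complement and the resulting decision violates every sample in $T$. List the good sets $T_1,T_2,\dots$ so that their decisions satisfy $x_1\preceq x_2\preceq\cdots$. Let $B_1,B_2,\dots$ be their subsamples, so that $B_i\cap T_i=\emptyset$.

We claim that $T_i\cap B_j\ne\emptyset$ for $i<j$. If $x_i\prec x_j$, disjointness would give $x_i\in C(B_j)$, which is impossible. If $x_i=x_j$, any index in $T_i\setminus T_j$ is violated by $x_j$ and so belongs to $B_j$.

The skew two-families theorem [17] states that a sequence of pairs with these two intersection properties, $|T_i|\le R$ and $|B_i|\le b$ has length at most $\binom{b+R}{R}$. The expected number of good sets is $\binom{M+R}{R}\mathbb E[\mathbb 1_{\mathcal E}\,\mathbb Q(F(\hat x,\xi)>0)^R]$. By Markov's inequality, the probability in the statement is therefore at most
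$$\exp\sum_{j=1}^Rh(j),\qquad h(u):=\ln\frac{b+u}{\varepsilon(M+u)}.$$
The function $h$ increases and vanishes at $u_0=(\varepsilon M-b)/(1-\varepsilon)$. Direct integration gives $\int_0^{u_0}h=-M\operatorname{kl}(b/M,\varepsilon)$. For $R=\lfloor u_0\rfloor$, the sum is at most $\int_{\min(1,u_0)}^{u_0}h$. Since $-h(u)\le\ln((M+1)/u)$ on $(0,1]$, this exceeds $\int_0^{u_0}h$ by at most $1+\ln(M+1)$. ∎

We take the CVaR approximation in the form given in [1, Proposition IV.3]. Put $\phi(x,\lambda,\hat\xi):=\sup_\xi[F(x,\xi)-\lambda\|\xi-\hat\xi\|^p]$. Then $\hat X_{\mathtt{CDCP}}$ consists of those $x\in X$ for which some $\lambda\ge0$ and $t\in\mathbb R$ satisfy
$$
\lambda\theta^p+\frac1N\sum_{i=1}^N\big(\phi(x,\lambda,\hat\xi_i)+t\big)_+\le\alpha t.
$$

**Proposition III.3** *(The CVaR approximation keeps the level $\alpha$):* Suppose $p=1$, or each $F(x,\cdot)$ is bounded or Lipschitz. Let $b=\lfloor\alpha N\rfloor+n+3$ and $b/N<v<1$. Then, for every $\theta>0$,
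$$
\mathbb P^N\big(V(\operatorname{lexmin}\hat X_{\mathtt{CDCP}})\ge v\big)\le e(N+1)\,e^{-N\operatorname{kl}(b/N,v)}.
$$

*Proof:* Under the hypothesis, the convex set $X_0$ of pairs $(x,\lambda)$ at which $\phi$ is finite does not depend on $\hat\xi$. The functions $s_i=-\phi(x,\lambda,\hat\xi_i)-\lambda\theta^p/\alpha$ are concave on $X_0$. Since $L_\kappa(s)=\max_t[\kappa t-\sum_i(t-s_i)_+]$, the constraint is $L_{\alpha N}(s)\ge0$.

The feasible pairs form a compact set, because $\phi$ is lower semicontinuous and $\phi\ge F$. Order them lexicographically with $\lambda$ last. At the least pair, $I=\{i\mid s_i<0\}$ has fewer than $\alpha N$ elements and includes all violated samples. Now apply Lemma III.1 in dimension $n+1$, followed by Lemma III.2. ∎

## IV. Exact DRCCPs with $F$ Jointly Convex and $p=1$

### A. A guarantee for every radius

Once the set of samples at distance zero from the unsafe set is fixed, the DRCCP becomes a convex program. This observation underlies the mixed-integer reformulations in [6], [7]. We show that these samples lie in a region with a short description, and that every sample in that region is among the $\alpha N$ closest to the unsafe set.

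**Theorem IV.1** *(Distribution-free bound for the exact DRCCP):* Let $p=1$ and let $F$ be jointly convex. For each $v\in(v^\star(\alpha),1)$ there is $c_0>0$, depending only on $\alpha$ and $v$, such that
$$
\mathbb P^N\big(V(x^\star)\ge v\big)\le(6N^3)^{n+1}e^{-c_0N}
$$
for all $N$, $n$, $m$, $\mathbb P$ and $\theta>0$.

*Proof:* We choose $\eta=\eta(\alpha,v)\in(0,1/2)$ below and put $c_0=\min\{\eta^2,g(v)/2\}$. If $n+2>\eta N$, the asserted bound exceeds one, so assume $n+2\le\eta N$. Write $\kappa=\alpha N=k+\varphi$, with $k$ an integer and $\varphi\in(0,1]$. Then $L_\kappa(z)=z_{(1)}+\dots+z_{(k)}+\varphi z_{(k+1)}$.

*Step 1: Rounding the distances.* Let $d_i=d(x^\star,\hat\xi_i)$, and define
$$D=\{i\mid d_i=0\},\qquad I=\{i\mid d_i<\theta\}.$$
By (2) and continuity, there is a finite $t\le d_{(k+1)}$ such that $z_i:=\min(d_i,t)$ satisfies $L_\kappa(z)=N\theta$. Necessarily $t\ge\theta/\alpha>\theta$, so $|I|\le k$. Moreover, $z_{(i)}\le N\theta$ for $i\le k$, and $z_{(k+1)}=t\le N\theta/\varphi$.

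Put $h=\theta/(2N)$ and
$$\Lambda=\{jh,\ jh/\varphi\mid j=0,1,\dots,2N^2\}.$$
Round each $z_i$ down to $\ell_i\in\Lambda$. Each of the $k+1\le N$ terms of $L_\kappa$ loses at most $h$, so
$$
L_\kappa(\ell)\ge N\theta-\theta/2. \tag{4}
$$
Since $\theta\in\Lambda$, we also have $\ell_i\ge\theta$ for $i\notin I$. Define
$$
y=\operatorname{lexmin}\{x\in X\mid d(x,\hat\xi_i)\ge\ell_i\ \ \forall i\},\qquad Z=\{\xi\mid d(y,\xi)<\theta\}.
$$
Then $y\preceq x^\star$. Apply Helly's theorem to the $N$ convex constraints and the set $\{x\in X\mid x\prec y\}$. It shows that $y$, and hence $Z$, is determined by the samples and levels in some set $K$ of $n$ indices.

We claim that
$$
D\subseteq\{i\mid\hat\xi_i\in Z\}\subseteq I. \tag{5}
$$
The second inclusion holds because $\ell_i\ge\theta$ off $I$. For the first, suppose $i\in D$ and $d(y,\hat\xi_i)\ge\theta$. Then $y\ne x^\star$, so $y\prec x^\star$. Since $\ell_{(k+1)}\ge\theta$, raising $\ell_i$ from $0$ to $\theta$ increases $L_\kappa(\ell)$ by $\theta$. By (4) and (2), $y$ is feasible for the DRCCP. This contradicts the definition of $x^\star$.

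*Step 2: Reduction to a convex program.* Let $S(x)=\{\xi\mid F(x,\xi)\le0\}$ and $X_0=\{x\in X\mid S(x)\ne\emptyset\}$. On $X_0$, define the truncated signed distance
$$
s(x,\xi)=\min\Big\{\frac{N\theta}{\varphi},\ \inf_{\|e\|=1}\ \sup_{\xi'\in S(x)}e^\top(\xi'-\xi)\Big\}.
$$
The graph of $S$ is convex. Hence $X_0$ is convex, $s(\cdot,\xi)$ is finite and concave, and $s_+=\min(N\theta/\varphi,d)$. Consider the constraint
$$
L_{\kappa-|D|}\big((s(x,\hat\xi_i))_{i\notin D}\big)\ge N\theta. \tag{6}
$$
It implies the constraint in (2), because distances are nonnegative and any weights of total $\kappa$ put at least $\kappa-|D|$ outside $D$. It holds at $x^\star$, because $t\le N\theta/\varphi$. Thus $x^\star$ is the least point satisfying (6).

Put
$$W=\{i\notin K\mid\hat\xi_i\in Z\},\qquad J=[N]\setminus(K\cup W).$$
By (5), $D\subseteq K\cup W$ and $W\subseteq I$. In particular, $x^\star$ violates no sample in $J$. Apply Lemma III.1 to (6) with the prescribed set $I\setminus D$. It gives a determining set of size at most $\kappa-|D|+n+2$ that contains $W\setminus D$. Consequently, if we keep all samples in $(K\cup W)\setminus D$, then at most
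$$b:=\lfloor\kappa\rfloor-|W|+n+2$$
samples from $J$ are needed to reproduce $x^\star$.

*Step 3: Union bound.* There are at most $(N|\Lambda|)^n\le(6N^3)^n$ choices of $K$ and $(\ell_i)_{i\in K}$. Fix one and condition on the samples in $K$. If the corresponding $y$ exists, this fixes $Z$ and $\zeta:=\mathbb P(Z)$. Define $W$ and $J$ as above. By Hoeffding's inequality,
$$
\Big|\frac{|W|}{N-n}-\zeta\Big|\le\eta \tag{7}
$$
except with probability $2e^{-\eta^2N}$.

Condition also on $W$ and its samples. We need only consider the case where (7) holds and $a:=|W|/N\le\alpha$. The $M=N-n-|W|$ samples in $J$ are independent with law $\mathbb Q=\mathbb P(\,\cdot\mid Z^c)$. A decision with $V\ge v$ has violation probability at least $\varepsilon:=(v-\zeta)/(1-\zeta)$ under $\mathbb Q$.

For each fixed $D\subseteq K\cup W$ with $|D|<\kappa$, the set defined by (6) shrinks as samples are added to $J$. By Step 2 and Lemma III.2, the conditional probability that our choice of $K$ and levels is the one from Step 1 and that $V(x^\star)\ge v$ is at most
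$$
2^{|W|+n}\,e(N+1)\,e^{-M\operatorname{kl}(b/M,\varepsilon)}, \tag{8}
$$
provided $b/M<\varepsilon<1$.

Uniformly in $a\in[0,\alpha]$, we have
$$
\Big(\frac MN,\ \frac bM,\ \varepsilon\Big)=\Big(1-a,\ \frac{\alpha-a}{1-a},\ \frac{v-a}{1-a}\Big)+O(\eta).
$$
The last entry on the right lies in $[v-\alpha,v]$ and exceeds the middle one by at least $v-\alpha$. By uniform continuity and Lemma II.2(ii), we can choose $\eta$ so that the proviso holds and (8) is at most $e(N+1)e^{-Ng(v)/2}$. Summing over $K$ and the levels gives
$$\mathbb P^N(V(x^\star)\ge v)\le(6N^3)^n\big(2+e(N+1)\big)e^{-c_0N},$$
which implies the claim. ∎

By Lemma II.2(i), a target violation probability $\bar\alpha$ can therefore be guaranteed at any radius by solving the DRCCP at level $\alpha=\bar\alpha/1.91$. For fixed $\bar\alpha$, confidence $1-\beta$ requires only $O(n\ln(2n)+\ln(1/\beta))$ samples.

### B. A matching family of linear problems

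Call $F$ *polyhedral* if it is a maximum of finitely many affine functions of $(x,\xi)$. This is the case of a joint linear chance constraint with right-hand side uncertainty. We first show that distances to the unsafe set can be prescribed.

**Lemma IV.2** *(Prescribing distances):* Let $s_j$ be finitely many continuous functions on $X$, and let $e_j\in\mathbb R^2$ be distinct unit vectors. Put
$$F(x,\xi)=\max_j\,[e_j^\top\xi-R-s_j(x)].$$
For large $R$, we have $F(x,Re_j)=-s_j(x)$ and $d(x,Re_j)=s_j(x)_+$ for all $x$ and $j$.

*Proof:* Choose $R$ so that $R(1-e_i^\top e_j)\ge2\max_{l,x}|s_l(x)|$ for $i\ne j$. The $j$th term then attains the maximum at $Re_j$. The unsafe set is a union of half-planes with unit normals, so $d=(-F)_+$. ∎

We refer to the point $Re_j$ by its *label* $j$. The next lemma is the key to the lower bound. It lets a single sample split every maximum of a function into two maxima of exactly the same height. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$.

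**Lemma IV.3** *(Exponentially many tied maxima):* Let $Y\subset(0,1)$ and $Z$ be finite sets, let $\nu:Y\to(0,\infty)$, and let $\mu>0$. There exist $\rho,\gamma>0$, smooth functions $f_j$ for $j\in Z$, and points $y_A$ for $y\in Y$ and $A\subseteq Z$, such that:

(i) $|f_j|\le\mu$ and $|f_j''|\le\mu$;

(ii) the intervals $[y_A-2\rho,y_A+2\rho]$ are pairwise disjoint subsets of $(0,1)$;

(iii) for all $y\in Y$ and $Q\subseteq Z$, the function
$$h_{y,Q}(u):=-\nu(y)(u-y)^2+\sum_{j\in Q}f_j(u)_+$$
equals $-\nu(y)(u-y_A)^2$ when $|u-y_A|\le\rho$ for some $A\subseteq Q$, and is at most $-\gamma$ elsewhere.

*Proof:* We use induction on $|Z|$. For $Z=\emptyset$, take $y_\emptyset=y$ and small $\rho,\gamma$. To add a label $j$ to $Z$, put $y_{A\cup\{j\}}=y_A+\epsilon$ and
$$
f_j(u)=\sum_{y\in Y,\ A\subseteq Z}\nu(y)\big(2\epsilon(u-y_A)-\epsilon^2\big)\,\chi\Big(\frac{u-y_A}{\rho}\Big).
$$
Choose $\epsilon\in(0,\rho/2)$ so small that (i) holds and $|f_j|\le\gamma/2$. If $A\subseteq Q\subseteq Z$ and $|u-y_A|\le\rho$, then
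$$
h_{y,Q\cup\{j\}}(u)=-\nu(y)\min\{(u-y_A)^2,\ (u-y_A-\epsilon)^2\}.
$$
Elsewhere $h_{y,Q\cup\{j\}}\le-\gamma/2$. The statement follows with $\rho'=\epsilon/5$ and $\gamma'=\min\{\gamma/2,\ \rho'^2\min\nu\}$. ∎

We combine this lemma with an idea used by Feldman [18] to make empirical risk minimizers overfit: convex functions can take arbitrary values at exponentially many points in convex position.

**Theorem IV.4** *(The level $v^\star(\alpha)$ is attained):* Let $p=1$, $\alpha<v<v^\star(\alpha)$ and $\bar\theta>0$. For each large $N$ there exist a polytope $X\subset\mathbb R^3$, a cost $c$, a polyhedral $F$ and a distribution $\mathbb P$ on $\mathbb R^2$ with the following property. With probability $1-o(1)$, for all $\theta\in(0,\bar\theta]$ simultaneously, the DRCCP is feasible and every optimal solution satisfies $V(x)>v$.

*Proof:* Fix $v'\in(v,v^\star)$. By Lemma II.2(iii), choose $a\in(0,\alpha)$ with $\Gamma(a,v')<0$, and put $q=(v'-a)/(1-a)$.

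*Step 1: The distribution.* Take three disjoint sets of labels $O$, $Z$ and $H$, each of size $N^3$. Spread masses $N^{-1/2}$, $a$ and $1-a-N^{-1/2}$ uniformly over them. Call a sample *regular* if its labels are distinct and their set $S$ satisfies
$$1\le|S\cap O|\le N^{2/3},\qquad \big||S\cap Z|-aN\big|\le N^{2/3}.$$
The sample is regular with probability $1-o(1)$. In that case
$$\omega:=\alpha N-|S\cap(O\cup Z)|=(\alpha-a)N+o(N).$$

We claim that there are sets $U_A\subseteq H$, indexed by the $A\subseteq Z$ with $|A|\le N$, such that $|U_A|\ge(q-N^{-1/2})N^3$ and, with probability $1-o(1)$,
$$
|S\cap U_A|\le\omega-1\quad\text{for some }A\subseteq S\cap Z. \tag{9}
$$
Include each label of $H$ in each $U_A$ independently with probability $q$. By Hoeffding's inequality, the size condition fails with probability at most $(N^3+1)^Ne^{-2N^2}$.

For a fixed regular $S$, the counts in (9) are $2^{aN+o(N)}$ independent binomial variables, with parameters $M=|S\cap H|=(1-a)N+o(N)$ and $q$. Each equals $\lfloor\omega\rfloor-1$ with probability at least
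$$
\frac{1}{M+1}\exp\Big(-M\operatorname{kl}\Big(\frac{\lfloor\omega\rfloor-1}{M},q\Big)\Big)=2^{-aN}e^{-N\Gamma(a,v')+o(N)}.
$$
Since $\Gamma(a,v')<0$, (9) holds with probability $1-o(1)$, uniformly over regular $S$. Fubini's theorem and Markov's inequality give a fixed family $(U_A)$ as claimed. From now on, $S$ denotes any regular sample satisfying (9). The problem data defined below do not depend on $S$.

*Step 2: Smooth concave distances.* Choose numbers $o_j\in(0,1/2)$, $j\in O$, that are linearly independent over the rationals. Distinct nonempty subsets of them have distinct means. Let $Y$ be the set of these means, and let $\nu(y)$ be the size of the subset with mean $y$. Apply Lemma IV.3 with $\mu=1/N$.

Number the labels of $H$ as $1,\dots,N^3$. For $j\in H$, put $\epsilon_j=\delta2^{-j}$ and
$$
f_j(u)=\sum_{y\in Y}\ \sum_{A:\ j\in U_A}\big(2\epsilon_j(u-y_A)-\delta\big)\,\chi\Big(\frac{u-y_A}{\rho}\Big).
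$$
Choose $\delta\in(0,\rho)$ so small that $|f_j|,|f_j''|\le1/N$ and $|f_j|\le\gamma/(3N)$.

On the convex set $\Omega=\{(u,\tau)\mid u^2\le\tau\le1\}$, define
$$
s_j(u,\tau)=\begin{cases}
10-(\tau-2o_ju+o_j^2), & j\in O,\\
f_j(u)+(\tau-u^2)/(2N), & j\in Z,\\
20+f_j(u)+(\tau-u^2)/(2N), & j\in H.
\end{cases}
$$
These functions are concave. Those indexed by $H$ are at least $19$, and all others are at most $10$. Hence $\Psi:=L_{\alpha N}(((s_j)_+)_{j\in S})$ satisfies
$$
\Psi=\sum_{j\in S\cap O}s_j+\sum_{j\in S\cap Z}(s_j)_++L_\omega\big((s_j)_{j\in S\cap H}\big)\ \ge\ 19\omega.
$$

*Step 3: The maximizers of $\Psi$.* As $\tau$ increases, the first sum decreases at rate at least $1$. The remaining terms together increase at rate at most $1/2$. Every maximizer therefore lies on the parabola $\tau=u^2$. There, with $y$ the mean of $(o_j)_{j\in S\cap O}$, the function $\Psi$ equals a constant plus
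$$
h_{y,S\cap Z}(u)+L_\omega\big((f_j(u))_{j\in S\cap H}\big). \tag{10}
$$
The last term has absolute value at most $\gamma/3$. By Lemma IV.3(iii), a maximizer satisfies $|u-y_A|\le\rho$ for some $A\subseteq S\cap Z$.

On this interval, put $E=S\cap U_A$. For $j\in E$ we have $f_j(u)=2\epsilon_j(u-y_A)-\delta\le\epsilon_j-\delta<0$. For the other $j\in S\cap H$ we have $f_j(u)=0$. If $|E|\ge\omega$, then (10) is at most
$$-\delta\omega+\sum_j\epsilon_j<-\delta(\omega-1).$$
By (9), however, (10) is at least $-\delta(\omega-1)$ at the center of one of the intervals. Thus $|E|<\omega$ at a maximizer, and on its interval (10) equals
$$-\nu(y)(u-y_A)^2+2(u-y_A)\sum_{j\in E}\epsilon_j-\delta|E|.$$
It follows that every maximizer of $\Psi$ has the form $(u,u^2)$ with
$$
u=y_A+\frac1{\nu(y)}\sum_{j\in E}\epsilon_j, \tag{11}
$$
where $A\subseteq S\cap Z$ and $E=S\cap U_A$.

Call $(u,u^2)$ a *node* if (11) holds for some $y\in Y$, $A\subseteq Z$ and $E\subseteq U_A$ with $|A|,|E|\le N$. The intervals around the $y_A$ are disjoint, and the subset sums of the $\epsilon_j$ are distinct and less than $\rho$. Each node therefore determines its triple $(y,A,E)$.

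*Step 4: Violating the unseen labels.* Let $\Pi$ be the convex hull of the nodes. The nodes are its vertices, and they are its only points on the parabola. At the node $(y,A,E)$, assign the value $-1$ to each label in
$$
(Z\setminus A)\cup(U_A\setminus E), \tag{12}
$$
and assign the value of $s_j$ to every other label $j$. Let $\bar s_j$ be the resulting concave envelopes, and define $\bar\Psi$ from them as before. We have only lowered values, so $\bar s_j\le s_j$ and $\bar\Psi\le\Psi$ on $\Pi$.

At a maximizer of $\Psi$, equality holds. Indeed, $U_A\setminus E$ contains no sampled label. For $j\in Z\setminus A$, Lemma IV.3(iii) gives
$$(s_j)_+=(f_j)_+=h_{y,A\cup\{j\}}-h_{y,A}=0$$
at this node, so lowering $s_j$ has no effect. Hence $\max_\Pi\bar\Psi=\max_\Omega\Psi$. Every maximizer of $\bar\Psi$ then maximizes $\Psi$, and so is a node. At every node, the set (12) has probability at least $a+(1-a)q-o(1)=v'-o(1)$.

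*Step 5: The program.* Let
$$X=\{z(u,\tau,1)\mid(u,\tau)\in\Pi,\ 0\le z\le\bar\theta/(\alpha-a)\},$$
with cost $z$. The homogeneous extensions $z\bar s_j(u,\tau)$ are minima of finitely many linear functions on $X$. Lemma IV.2 turns them into a polyhedral $F$.

The constraint in (2) now reads $z\bar\Psi(u,\tau)\ge N\theta$. Since $\max\bar\Psi\ge19\omega$, it is feasible for all $\theta\le\bar\theta$ when $N$ is large. Every optimal solution has $z>0$, and its $(u,\tau)$ maximizes $\bar\Psi$. It therefore violates every label in (12), and $V(x)\ge v'-o(1)>v$. ∎

**Remark IV.5** *(Role of the radius):* In this example, the sample approximation solution is $x=0$, which has $V(0)=0$. Any radius in $(0,\bar\theta]$ raises the violation probability above $v$. The radius need not be small relative to the data. In dimension $m=O(\ln N)$, the $3N^3$ unit vectors can have pairwise inner products at most $1/2$. Then $R=O(\bar\theta)$ suffices in Lemma IV.2, so $\bar\theta$ is a fixed fraction of the diameter of the support. •

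## V. Classes of Exact DRCCPs without a Guarantee

We now show that both hypotheses of Theorem IV.1 are needed. Call $F$ *piecewise bi-affine* if it is a maximum of finitely many functions that are affine in $x$ and affine in $\xi$ separately. Such an $F$ is convex in each argument and Lipschitz in $\xi$.

**Theorem V.1** *(Violation probability close to one):* Let $p\in[1,\infty)$ and $\theta>0$. For each large $N$ there is an instance with $n=3$ and $m=2$ such that, with probability $1-o(1)$, the DRCCP is feasible and every optimal solution satisfies
$$V(x)\ge1-3N^{-1/2}.$$
The function $F$ is polyhedral if $p>1$, and piecewise bi-affine if $p=1$.

*Proof:* If $p>1$, let $\sigma(u)=u$ on $[0,\infty)$. If $p=1$, let $\sigma(u)=u/(1-u)$ on $[0,1)$. In both cases, $\psi=\sigma^p$ is a strictly convex increasing bijection onto $[0,\infty)$. Define the strictly convex function
$$
\Phi(u_1,u_2)=\max_{\nu\in[N]^2}\frac{\nu_1\psi(u_1)+\nu_2\psi(u_2)}{\|\nu\|}.
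$$
Take two labels $1$ and $2$, each of mass $N^{-1/2}$. Spread the remaining mass uniformly over a further set $H$ of $N^2$ labels.

For each $\nu\in[N]^2$ with $\omega_\nu:=\alpha N-\nu_1-\nu_2>0$, put
$$z_\nu=\frac{N\theta^p}{\|\nu\|+2^p\omega_\nu}.$$
There are infinitely many $u$ such that $\Phi(u)=z_\nu$ and $\nu$ attains the maximum. To see this, start at the point where $(\psi(u_1),\psi(u_2))=z_\nu\nu/\|\nu\|$. By the Cauchy–Schwarz inequality, every vector not parallel to $\nu$ gives a strictly smaller term there. This remains true along a short arc of the curve $\nu_1\psi(u_1)+\nu_2\psi(u_2)=\|\nu\|z_\nu$.

From these arcs, choose distinct *nodes* $(u,z_\nu)$, one for each pair $(\nu,E)$ with $E\subseteq H$ and $|E|\le N$. Let $X$ be their convex hull, with cost $z$. Then $\Phi(u)\le z$ on $X$. By strict convexity, the nodes are vertices of $X$, and they are its only points with $\Phi(u)=z$.

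Put $s_i=\sigma(u_i)$ for $i=1,2$. For $j\in H$, let $s_j$ be the concave envelope of the values $2z^{1/p}$ at nodes with $j\in E$, and $-1$ at all other nodes. Then $s_j\le2z^{1/p}$ on $X$. Apply Lemma IV.2. For $p>1$, the resulting $F$ is polyhedral. For $p=1$, multiply its terms $i=1,2$ by $1-u_i>0$. This makes them bi-affine and leaves the unsafe set unchanged.

Let $\nu_1,\nu_2$ be the sample counts of labels $1,2$, and let $E$ be the set of sampled labels in $H$. With probability $1-o(1)$, both counts are positive and $\omega_\nu>0$. Then, on $X$,
$$
L_{\alpha N}\big((d(x,\hat\xi_i)^p)_i\big)\le\nu_1\psi(u_1)+\nu_2\psi(u_2)+2^p\omega_\nu z\le(\|\nu\|+2^p\omega_\nu)z.
$$
Both inequalities are equalities at the node $(\nu,E)$, since $\psi(u_i)\le\sqrt2\,\Phi(u)<2^pz$ there. By (2), the optimal value is $z_\nu$. At any optimizer the second inequality must be tight, so $\Phi(u)=z$ and the optimizer is a node. Every node violates all but at most $N$ labels of $H$. Hence $V(x)\ge(1-2N^{-1/2})(1-1/N)\ge1-3N^{-1/2}$. ∎

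Adding unused coordinates extends both constructions to all $n\ge3$ and $m\ge2$. For these dimensions and every $\theta>0$, the worst-case violation levels are as follows.

| Formulation | Constraint functions | Level |
|---|---|---|
| Sample approximation | convex in $x$ | $\alpha$ |
| CVaR approximation, any $p$ | convex in $x$, Lipschitz in $\xi$ | $\alpha$ |
| Exact DRCCP, $p=1$ | jointly convex, or polyhedral | $v^\star(\alpha)$ |
| Exact DRCCP, $p=1$ | piecewise bi-affine | $1$ |
| Exact DRCCP, $p>1$ | polyhedral | $1$ |

The level in the second row is approached by $F(x,\xi)=\xi_1-x_1$ with $\xi_1$ uniform on a long interval.

**Remark V.2** *(Comparison with literature):* As distribution-free statements allow, our examples depend on $N$. They therefore do not conflict with the consistency theorem of [9]. They also have exponentially many affine pieces, and this is unavoidable. With $P$ bi-affine pieces, the decisions produce at most $(NP)^{O(n)}$ violation patterns on $N$ samples. Uniform convergence then restores the level $\alpha$ whenever $n\ln(NP)=o(N)$. Finally, restricting $\xi$ to a sufficiently large box changes none of the distances in the examples. Both lower bounds thus hold under the boundedness assumption of [1] as well. •

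## VI. Conclusion

We determined which distribution-free guarantee remains when a convex chance constrained program is made robust over a Wasserstein ball of arbitrary radius. The feasibility set of the exact DRCCP lies between two sets whose optimizers have worst-case violation level $\alpha$, yet its own optimizer does not share this guarantee. For $p=1$ and jointly convex constraints, the level is exactly $v^\star(\alpha)\le1.9025\,\alpha$. If $p>1$, or if the constraints are only separately convex, the level is one.

Several questions remain open. Our examples use three decision variables, and we have not settled the case of two. The sharp finite sample correction to $v^\star(\alpha)$ is unknown. It would also be useful to extend Theorem IV.1 to ambiguity sets with a prescribed support.
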